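# Constrained hybrid Monte-Carlo on compact manifolds: singular potentials, large step-sizes and the speed of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartmann (*J. Stat. Phys. 130, 2008*) gave a Law of Large Numbers for hybrid Monte-Carlo with the RATTLE integrator, for smooth potentials and short trajectories, and left the speed of convergence open. We strengthen this result for compact constraint manifolds.

First, on a connected manifold the law holds for every potential that is bounded below and $C^2$ off a closed null set, if the step-size is small depending on the number of steps.

Second, if the constraint solver can return every transversal root, it holds for every step-size and every number of steps. Here the manifold is real analytic, and the potential is globally subanalytic and tends to $+\infty$ at its singularities. The result covers all such hypersurfaces. It covers connected manifolds of any codimension once a generic polynomial is added to the potential inside the integrator.

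Third, in both situations we determine the speed of convergence for bounded observables, when the manifold is analytic and the potential is globally subanalytic with unbounded force. The rate is set by the tail of the force distribution and is slower than every power of the sample size.

## 1 Introduction

Suppose that holonomic constraints confine a mechanical system to a compact submanifold $\Sigma\subset\mathbf R^m$ with surface measure $\sigma$. At inverse temperature $\beta$, a potential $V$ gives rise to the Gibbs measure

$$\mu(dq)=Z^{-1}e^{-\beta V(q)}\sigma(dq),\tag{1.1}$$

and we wish to compute averages $\mu(f)=\int f\,d\mu$. Constrained hybrid Monte-Carlo (HMC) draws a Maxwellian momentum, takes $N$ RATTLE steps of size $h$, and subjects the endpoint to a Metropolis test. This produces a Markov chain $q_0,q_1,\dots$ on $\Sigma$. The main result of Hartmann [1] is the Law of Large Numbers

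$$A_nf:=\frac1n\sum_{i=0}^{n-1}f(q_i)\to\mu(f)\quad\text{almost surely, for almost all }q_0.\tag{1.2}$$

**Three limitations** The result in [1] requires a smooth potential, whereas molecular force fields contain Lennard-Jones poles and singular torsion terms. It also requires that $\tau=Nh$ be small. Finally, it gives no rate.

**Main objective** We address all three points. Throughout, $V$ is bounded below and $C^2$ outside a closed null set $S$. We call the data *tame* if $\Sigma$ is real analytic and $V$ is globally subanalytic. Proposition 4.6 establishes (1.2) in two regimes.

1. The manifold is connected, the constraint solver finds the nearby root, and $h\le h_0$, where $h_0$ depends on $N$. The force may grow arbitrarily fast near $S$, and $S$ may disconnect $\Sigma$.
2. The data are tame, $V\to+\infty$ at $S$, and the solver returns each transversal root with probability bounded below. Then $h$ and $N$ are *arbitrary*. We need either that the constraint equations have finitely many roots, which is automatic for hypersurfaces, or that $\Sigma$ is connected and a generic polynomial is added to $V$ inside the integrator. The target $\mu$ is never changed.

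Proposition 4.8 gives the speed of convergence in both regimes. For tame data with unbounded force, bounded $f$ and almost all $q_0$, it states that

$$A_nf-\mu(f)=-\int_{\{|\nabla V|>s_n\}}\big(f-\mu(f)\big)\,d\mu+o_{\mathbf P}\big(\mu(|\nabla V|>s_n)\big),\qquad s_n=\frac1h\sqrt{\frac{8\ln n}{\beta}}.\tag{1.3}$$

Here $o_{\mathbf P}$ and, later, $O_{\mathbf P}$ refer to convergence and boundedness in probability. The first term on the right is deterministic, and it depends neither on $N$ nor on the solver.

Two observations drive the proofs. The force at the starting point of a discrete trajectory does not enter the equations for the positions; it only shifts the momentum that must be drawn. Moreover, a pole of $V$ destroys the minimum of the discrete action, but the *maximum* still exists, for every $h$ and $N$.

## 2 Earlier work

### 2.1 Ergodicity for small steps

For unconstrained systems, Laws of Large Numbers were obtained by Schütte [3] and by Cancès, Legoll and Stoltz [4]; see Durmus, Moulines and Saksman [5] for later results. The idea of joining two given points by a discrete Hamilton's principle is due to [4], where the action is minimized and the potential is bounded above. Hartmann carried it over to constraints.

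**Proposition 2.1** (Hartmann [1, Proposition 4.7]). *Let $V$ be smooth and bounded below. If $\tau$ is sufficiently small, constrained HMC with RATTLE satisfies (1.2).*

We do not use this statement. Compactness is not assumed in [1], but Section 5 shows that some restriction of this kind is needed for solvers of bounded range. Brubaker, Salzmann and Urtasun [6] proved convergence for a larger family of constrained samplers, and Whalley, Paulin and Leimkuhler [7] did so for random integration times. Both work with nonsingular potentials and sufficiently small steps.

### 2.2 Large steps and large forces

**Several roots** For large steps the constraint equation may have no root or several. Zappa, Holmes-Cerfon and Goodman [8] introduced a reverse check that restores detailed balance, and Lelièvre, Rousset and Stoltz [9] extended it to HMC. Lelièvre, Stoltz and Zhang [10] allow a random choice among the roots. They prove reversibility at any step-size, for compact $\Sigma$ and $C^2$ potentials, and leave irreducibility to be verified. The scheme of Section 4 is the $N$-step version of theirs, with full momentum refreshment. A different approach to disconnected constraint sets is the replica exchange method of [11].

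**Rejections** It is well known that small acceptance probabilities can destroy geometric ergodicity [12] and the Central Limit Theorem [13]. Bou-Rabee and Hairer [14] bound the resulting error for the Metropolis-adjusted Langevin algorithm. Our upper estimates use a Poincaré inequality with a degenerate weight, in the spirit of [15], and the variance bound of Kipnis and Varadhan [16]. We are not aware of an earlier expansion of the type (1.3).

## 3 Constrained systems with singular potentials

### 3.1 Potentials

Let $\Sigma\subset\mathbf R^m$ be a compact smooth submanifold of dimension $d\ge1$, without boundary. All masses are one. We write $\Pi_x$ for the orthogonal projection onto $T_x\Sigma$ and $\nabla$ for the gradient along $\Sigma$. Our standing assumption is:

*$S\subset\Sigma$ is closed with $\sigma(S)=0$, and $V$ is $C^2$ and bounded below on $\Omega=\Sigma\setminus S$.*

The set $S$ may be empty. The measures $\mu$ and $\sigma$ have the same null sets, and $\mu\le C\sigma$. We put

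$$G=|\nabla V|,\qquad M(s)=\mu(G>s).$$

The integrator uses the potential $W=V+\chi$, where $\chi$ is a polynomial. Except in Case C below, $\chi=0$. Positive constants $c,C$ may depend on all the data, including $\beta,h,N$.

### 3.2 Discrete trajectories

After the Lagrange multipliers are projected out, one RATTLE step [2] from $(x,p)$ to $(y,p')$ reads

$$\Pi_x(y-x)=hp-\tfrac{h^2}2\nabla W(x),\qquad hp'=\Pi_y(y-x)-\tfrac{h^2}2\nabla W(y).\tag{3.1}$$

The positions $\gamma=(x_0,\dots,x_N)$ visited in $N$ steps therefore satisfy

$$\Pi_{x_k}(x_{k+1}-2x_k+x_{k-1})=-h^2\nabla W(x_k),\qquad 1\le k\le N-1.\tag{3.2}$$

For fixed endpoints, these are the equations for a critical point of the action

$$\mathcal A(\gamma)=\frac1{2h}\sum_{k=0}^{N-1}|x_{k+1}-x_k|^2-h\sum_{k=1}^{N-1}W(x_k).\tag{3.3}$$

Let $\mathcal C\subset\Sigma\times\Omega^{N-1}\times\Sigma$ be the set of solutions of (3.2). The endpoints are allowed to lie in $S$.

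The map $y\mapsto\Pi_x(y-x)$ has Jacobian $J(x,y)=|\det(\Pi_x:T_y\Sigma\to T_x\Sigma)|$. Taking adjoints shows that $J$ is symmetric, and $J(x,x)=1$. A pair is *transversal* if $J(x,y)>0$.

Let $\mathcal T\subset\mathcal C$ consist of the trajectories whose consecutive pairs are all transversal. By the implicit function theorem, $\mathcal T$ is a $C^1$ manifold of dimension $2d$, and each pair $(x_k,x_{k+1})$ gives local coordinates. The measure

$$\lambda(d\gamma)=h^{-d}J(x_k,x_{k+1})\,\sigma(dx_k)\,\sigma(dx_{k+1})\tag{3.4}$$

does not depend on $k$. Indeed, by (3.1), the expressions for $k-1$ and for $k$ both equal $\sigma(dx_k)\,dp_k$. Hence $\lambda$ is invariant under the reversal $\gamma\mapsto\bar\gamma=(x_N,\dots,x_0)$.

We call $\gamma\in\mathcal T$ *regular* if $(x_0,x_N)$ are also local coordinates at $\gamma$. We then define $D(\gamma)>0$ by $\lambda(d\gamma)=D(\gamma)\sigma(dx_0)\sigma(dx_N)$.

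### 3.3 Tame data

A set is *globally subanalytic*, or *tame*, if it is obtained by Boolean operations and projections from inequalities between polynomials and analytic functions restricted to compact boxes. A function is tame if its graph is. Analytic functions on a compact analytic manifold are tame. So are Lennard-Jones and Coulomb terms, and cosines of bond and torsion angles.

We use the following standard facts [17–20].

**(O1)** Derivatives of tame functions, and suprema over tame families, are tame. A tame family of nonempty sets has a tame selection. The number of isolated points of the members of a tame family is bounded.

**(O2)** Tame maps do not increase dimension. If all fibres of a tame surjection $X\to X'$ have dimension $j$, then $\dim X=\dim X'+j$. A tame subset of a manifold has interior points if it has full dimension, and is null otherwise.

**(O3)** A tame function of one variable has a convergent Puiseux expansion at $+\infty$. A tame function $u$ on a compact analytic manifold is continuous off a closed tame set of lower dimension. If $u>0$ almost everywhere, then $\operatorname{vol}\{u<\varepsilon\}\le C\varepsilon^\alpha$ for some $\alpha>0$. This last bound combines the Łojasiewicz inequality with the fact that the $r$-neighbourhood of a lower-dimensional tame set has volume $O(r)$.

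**(O4)** A compact tame set of dimension $d$ is the image of a compact $d$-dimensional analytic manifold under an analytic map. Suppose we are given finitely many analytic functions on this manifold, none vanishing identically on a component. After a sequence of blow-ups, these functions and the Jacobian of the blow-up map are locally monomials times nonvanishing analytic functions, in a common coordinate system.

## 4 Constrained hybrid Monte-Carlo

We must specify which root $y$ of the first equation in (3.1) is used. A *solver* is a Borel function $\omega:\Sigma\times\Sigma\to[0,1]$ that vanishes on non-transversal pairs and satisfies

$$\sum_{y:\ \Pi_x(y-x)=v}\omega(x,y)\le1\qquad\text{for all }x\in\Sigma,\ v\in T_x\Sigma.$$

It returns the root $y$ with probability $\omega(x,y)$, and fails with the remaining probability. Roots are assumed to be computed exactly.

A solver is *standard* if there are $c,\rho>0$ with $\omega(x,y)\ge c$ whenever $|x-y|<\rho$. Newton's method started at $x+v$ is an example. A solver is *complete* if $\omega\ge c>0$ on all transversal pairs. For analytic $\Sigma$, the uniform choice among the transversal roots is complete by (O1). So is any mixture that uses this choice with a fixed positive probability.

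Put $\omega(\gamma)=\prod_k\omega(x_k,x_{k+1})$ and $H_k=\frac12|p_k|^2+V(x_k)$. One transition from $x_0\in\Omega$ is as follows.

1. Draw $p_0\in T_{x_0}\Sigma$ with density $(\beta/2\pi)^{d/2}e^{-\beta|p_0|^2/2}$.
2. Take $N$ steps (3.1). If the solver fails or a point of $S$ is hit, stay at $x_0$.
3. Otherwise move to $x_N$ with probability $\min\{1,e^{-\beta(H_N-H_0)}\omega(\bar\gamma)/\omega(\gamma)\}$, and stay at $x_0$ if the move is rejected.

For a deterministic solver this is the scheme of [1] with the reverse check of [8, 9]. We denote the transition kernel by $P$ and consider three cases.

**Case A.** $\Sigma$ is connected, the solver is standard, and $\chi=0$. The number $N$ is arbitrary, and $h\le h_0$ with $h_0$ from Lemma 4.3.

**Case B.** The data are tame, $V\to+\infty$ at $S$, the solver is complete, and $\chi=0$. Each equation $\Pi_x(y-x)=v$ has finitely many roots $y\in\Sigma$. Both $h$ and $N$ are arbitrary.

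**Case C.** The data are tame, $V\to+\infty$ at $S$, the solver is complete, and $\Sigma$ is connected. Both $h$ and $N$ are arbitrary. The polynomial $\chi$ has degree at most $2N$ and avoids a null set, which is given by Lemma 4.4 and depends on $h$ and $N$.

The finiteness condition in Case B holds for every compact analytic hypersurface, connected or not. There the roots lie on a line, and infinitely many roots would force the whole line into $\Sigma$. The condition also passes to products. In Case C, $\chi$ can be taken arbitrarily small.

### 4.1 Ergodicity

#### 4.1.1 Invariance and bounds on the kernel

The first lemma is the $N$-step form of a result of [10]. We need the formula in its proof.

**Lemma 4.1.** *The kernel $P$ is reversible with respect to $\mu$.*

*Proof.* For fixed $x_0=x$ we have $dp_0=h^{-d}J(x,x_1)\sigma(dx_1)$. By the area formula, the accepted trajectories from $x$ are distributed according to

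$$\Big(\frac\beta{2\pi}\Big)^{d/2}e^{\beta V(x)}\min\big\{e^{-\beta H_0}\omega(\gamma),\,e^{-\beta H_N}\omega(\bar\gamma)\big\}\,h^{-d}J(x,x_1)\,\sigma(dx_1).\tag{4.1}$$

Multiplying by $\mu(dx)$ gives a constant times $\min\{\cdots\}\lambda(d\gamma)$. By (3.1), reversal replaces $(p_0,p_N)$ by $(-p_N,-p_0)$, so it exchanges the two entries of the minimum. It also preserves $\lambda$. Rejections contribute a measure on the diagonal. Hence $\mu(dx)P(x,dy)$ is symmetric. □

Define

$$\kappa=\frac{\beta h^2}8,\qquad \ell=\frac{2\operatorname{diam}\Sigma}{h^2}+\max_\Sigma|\nabla\chi|,\qquad a(x)=e^{-\kappa(G(x)+\ell)^2},$$

and

$$\Theta(x,y)=\sum_\gamma D(\gamma)\min\{\omega(\gamma),\omega(\bar\gamma)\},$$

where the sum runs over the regular trajectories from $x$ to $y$.

**Lemma 4.2.** *For all $x\in\Omega$,*

$$P(x,\Sigma\setminus\{x\})\le Ce^{-\kappa(G(x)-\ell)_+^2}.\tag{4.2}$$

*If $U$ is open with $\overline U\subset\Omega$, there is $c>0$ such that, for all $x\in\Omega$,*

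$$P(x,dy)\ge c\,a(x)\,\Theta(x,y)\,\sigma(dy)\quad\text{on }U.\tag{4.3}$$

*Proof.* By (3.1), the first step has a root only if

$$\big|p_0-\tfrac h2\nabla V(x)\big|\le\tfrac h2\,\ell.$$

This is a ball of fixed volume, on which $\kappa(G-\ell)_+^2\le\beta|p_0|^2/2\le\kappa(G+\ell)^2$. The lower bound gives (4.2).

If $x_N\in U$, the second equation in (3.1) shows that $H_N\le C$. Since $H_0\ge\inf V$, it follows that $e^{-\beta H_N}\ge ce^{-\beta H_0}$. Also $e^{\beta V(x)-\beta H_0}\ge a(x)$. Now restrict (4.1) to regular trajectories and change variables from $x_1$ to $x_N$. This gives (4.3). □

#### 4.1.2 Irreducibility

We need lower bounds on $\Theta$. For small steps we obtain them by perturbing free trajectories that leave the singular set in their first step.

**Lemma 4.3.** *Let the solver be standard, $\chi=0$ and $N\ge1$. There are $h_0>0$, a finite open cover $(U_i)$ of $\Sigma$, and nonempty open sets $U_i'$ with closures in $\Omega$, such that*

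$$\inf_{U_i\times U_i'}\Theta>0\qquad\text{for all } i \text{ and all } h\le h_0.$$

*The number $h_0$ does not depend on $\beta$.*

*Proof.* Regard $\varepsilon=h^2$ as a parameter in (3.2). Fix $x\in\Sigma$, possibly in $S$. For $\varepsilon=0$ the equations do not involve $V$, and the constant sequence at $x$ solves them. Their linearization there is $\delta_{k+1}-2\delta_k+\delta_{k-1}=0$.

The nearby solutions with $x_0=x$ are therefore parametrized by $x_1$, with $\partial x_k/\partial x_1=k\,\mathrm{Id}$ at $x_1=x$. Each map $x_1\mapsto x_k$, $1\le k\le N$, is thus a local diffeomorphism. Since $S$ is null, we can choose $x_1$ near $x$ so that $x_1,\dots,x_N\in\Omega$, all steps are transversal and shorter than $\rho$, and $\partial x_N/\partial x_1$ is invertible.

Near this sequence, (3.2) is $C^1$ in $(\gamma,\varepsilon)$. It determines $x_2,\dots,x_N$ as $C^1$ functions of $(x_0,x_1,\varepsilon)$, and $(x_0,x_1,\varepsilon)\mapsto(x_0,x_N,\varepsilon)$ is a local diffeomorphism. Hence there are neighbourhoods $U\ni x$ and $U'\ni x_N$ such that, for small $h$, every pair in $U\times U'$ is joined by a regular trajectory.

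After shrinking these neighbourhoods and the range of $h$, we have $\overline{U'}\subset\Omega$, the steps are shorter than $\rho$, and $h^dD=J(x_0,x_1)|\det\partial x_1/\partial x_N|$ is bounded below. Finitely many of the sets $U$ cover $\Sigma$. □

For arbitrary steps we use Hamilton's principle. The difficulty is that the trajectory it supplies could have a non-transversal step, in which case the algorithm would not generate it.

**Lemma 4.4.** *In Case B, and for almost every $\chi$ in Case C, almost every pair $(x,y)\in\Sigma\times\Sigma$ is joined by a regular trajectory.*

*Proof.* Fix $x_0=x$ and $x_N=y$. The kinetic part of (3.3) is bounded, $W$ is bounded below, and $W\to+\infty$ at $S$. Thus $\mathcal A$ attains its maximum on $\Omega^{N-1}$. Every pair is therefore joined by an element of $\mathcal C$.

We claim that

$$\dim(\mathcal C\setminus\mathcal T)<2d.\tag{4.4}$$

Given this, the endpoint pairs of $\mathcal C\setminus\mathcal T$ form a null set by (O2). The endpoint map $\mathcal T\to\Sigma\times\Sigma$ is $C^1$ between manifolds of equal dimension, so its critical values are null by Sard's theorem. The lemma follows. To prove (4.4), let $\mathcal Z=\{J=0\}$.

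*Case B.* If $\mathcal Z$ had an interior point, some map $y\mapsto\Pi_x(y-x)$ would have constant rank less than $d$ on an open set. It would then have an infinite fibre. Hence $\dim\mathcal Z<2d$.

By (3.2) and the finiteness assumption, two consecutive points of a trajectory leave finitely many choices for the next point, and likewise for the preceding one. Each map $\gamma\mapsto(x_k,x_{k+1})$ therefore has finite fibres on $\mathcal C$. The set $\mathcal C\setminus\mathcal T$ is the union of the preimages of $\mathcal Z$ under these maps, so (O2) gives (4.4).

*Case C.* The function $J^2$ is analytic on the connected manifold $\Sigma\times\Sigma$ and equals one on the diagonal. So again $\dim\mathcal Z<2d$.

Let $\mathcal P$ be the space of polynomials of degree at most $2N$. Let $\mathcal Y$ be the tame set of pairs $(\chi,\gamma)$ such that $\gamma$ solves (3.2) for $W=V+\chi$ and has a non-transversal step. Split $\mathcal Y$ according to which of $x_1,\dots,x_{N-1}$ coincide.

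Consider a part with $r$ distinct interior points $z_1,\dots,z_r$. Its sequences are parametrized by $(x_0,z_1,\dots,z_r,x_N)\in\Sigma^{r+2}$. A non-transversal step involves two different entries of this tuple, because $\mathcal Z$ misses the diagonal. The sequences thus range over a set of dimension less than $(r+2)d$.

For a given sequence, (3.2) prescribes $\nabla\chi$ at $z_1,\dots,z_r$. These are $rd$ independent linear conditions on $\mathcal P$, as the polynomials

$$\langle b,q-z_i\rangle\prod_{j\ne i}|q-z_j|^2,\qquad b\in T_{z_i}\Sigma,$$

show. Hence $\dim\mathcal Y<\dim\mathcal P+2d$. By (O2), the polynomials $\chi$ whose fibre in $\mathcal Y$ has dimension at least $2d$ form a null set. For all other $\chi$, (4.4) holds. □

We now turn these geometric statements into an inequality for the Dirichlet form

$$\mathcal E(f)=\langle f,(I-P)f\rangle_\mu=\frac12\iint(f(y)-f(x))^2P(x,dy)\,\mu(dx).$$

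**Lemma 4.5.** *In each of Cases A, B and C the following hold.*

*(i) There are a nonempty open set $U\subset\Omega$ and a probability measure $\nu\le C\mu$ such that $P(x,\cdot)\ge c\nu$ for $x\in U$.*

*(ii) There are $\alpha\in(0,1]$ and $\theta:\Sigma\to[0,1]$, with $\mu(\theta<\varepsilon)\le C\varepsilon^\alpha$ for all $\varepsilon>0$, such that*

$$\inf_{b\in\mathbf R}\int(f-b)^2\,a\,\theta\,d\mu\le C\,\mathcal E(f)\qquad\text{for all }f\in L^2(\mu).\tag{4.5}$$

*In Case A one can take $\theta=1$.*

*Proof.* *Case A.* Let $b_i$ be the $\sigma$-average of $f$ over $U_i'$. Lemma 4.3, the bound (4.3) and Jensen's inequality give

$$\int_{U_i}(f-b_i)^2a\,d\mu\le C\mathcal E(f).$$

A nonempty intersection $U_i\cap U_j$ has positive $a\mu$-measure, so it yields $(b_i-b_j)^2\le C\mathcal E(f)$. Since $\Sigma$ is connected, this bound extends to all $i,j$, and (4.5) follows with $b=b_1$. For (i), take $U\subset U_1$ with closure in $\Omega$, and let $\nu$ be normalized surface measure on $U_1'$.

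*Cases B and C.* Let $\Theta_0(x,y)$ be the supremum of $\min\{1,D(\gamma)\}$ over the regular trajectories from $x$ to $y$, and zero if there are none. This function is tame. It is positive almost everywhere by Lemma 4.4, and $\Theta\ge c\Theta_0$ because the solver is complete.

By (O3) there are nonempty open sets $U,U'$ with closures in $\Omega$ such that $\Theta_0\ge c$ on $U\times U'$. Together with (4.3), this proves (i). It also gives

$$\int_U(f-b)^2d\mu\le C\mathcal E(f),$$

where $b$ is the $\sigma$-average of $f$ over $U'$. Integrate $(f(x)-b)^2\le2(f(x)-f(y))^2+2(f(y)-b)^2$ against $\mathbf 1_U(y)P(x,dy)\mu(dx)$. By invariance of $\mu$,

$$\int(f(x)-b)^2P(x,U)\,\mu(dx)\le4\mathcal E(f)+2\int_U(f-b)^2d\mu\le C\mathcal E(f).$$

Let $\theta(x)$ be the $\sigma$-average of $\Theta_0(x,\cdot)$ over $U$. Then $P(x,U)\ge c\,a(x)\theta(x)$ by (4.3), which proves (4.5).

If $\theta(x)<\varepsilon$, then $\Theta_0(x,\cdot)<2\varepsilon$ on at least half of $U$. Applying (O3) to $\Theta_0$ gives $\sigma(\theta<\varepsilon)\le C\varepsilon^\alpha$, and $\mu\le C\sigma$. □

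We arrive at the Law of Large Numbers.

**Proposition 4.6.** *In each of Cases A, B and C, and for every $\beta>0$, there is a set $\Omega_0\subset\Omega$ of full measure such that*

$$A_nf\to\mu(f)\quad\text{almost surely}$$

*for every $q_0\in\Omega_0$ and every real-valued $\mu$-integrable Borel function $f$.*

*Proof.* The weight $a\theta$ is positive almost everywhere. By (4.5), every $P$-invariant function in $L^2(\mu)$ is constant. The stationary chain is therefore ergodic. Birkhoff's theorem gives the convergence when $q_0\sim\mu$, and hence also when $q_0\sim\nu$.

Let $\Omega_0$ be the set of points from which the chain almost surely visits $U$ infinitely often. It has full measure, by the case $f=\mathbf 1_U$. We now use the usual splitting construction [21]. By Lemma 4.5(i), at each visit to $U$ the next state can be drawn from $\nu$ with probability $c$. For $q_0\in\Omega_0$ this gives an almost surely finite time $\zeta$ such that $(q_{\zeta+i})_{i\ge0}$ is a $P$-chain with initial law $\nu$. The first $\zeta$ terms do not affect the limit. □

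### 4.2 Speed of convergence

Lemma 4.2 shows that a configuration with large force $G$ is held for a time of roughly $e^{\kappa G^2}$. A run of length $n$ should therefore resolve forces up to the level $s_n$ of (1.3), which satisfies $\kappa s_n^2=\ln n$. Our bounds locate this level only up to an additive constant. The next lemma shows that such a shift is harmless for tame data. The use of resolution of singularities for estimating integrals follows Atiyah [22].

**Lemma 4.7.** *Let the data be tame and $G$ unbounded. Then, for every $L>0$,*

$$\mu(|G-s|\le L)=o(M(s))\qquad\text{as }s\to\infty.$$

*In particular $M(s+1)/M(s)\to1$, and hence $M(s)=e^{-o(s)}$.*

*Proof.* Since $G$ is continuous and unbounded, $M(s)>0$. Adding a constant, we may assume $V\ge1$. We first show that

$$V\le C(1+G)^\eta\qquad\text{for some }\eta\in(0,1).\tag{4.6}$$

This is clear if $V$ is bounded. Otherwise $V$ takes all large values, and (O1) gives a tame curve $x(t)$, defined for large $t$, with

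$$V(x(t))=t,\qquad G(x(t))\le1+\inf_{\{V=t\}}G.$$

The curve is bounded, so its Puiseux expansion gives $|x'(t)|\le Ct^{-1-\delta}$ for some $\delta>0$. Since $1=\langle\nabla V(x(t)),x'(t)\rangle$, we get $G(x(t))\ge ct^{1+\delta}$. This proves (4.6).

Next apply (O4) to the closure of the graph of $(1/G,1/V)$ over $\{G>1\}$. We obtain a compact analytic manifold $Y$ and analytic maps $\pi:Y\to\Sigma$ and $u,v:Y\to[0,1]$, with $u=1/(G\circ\pi)$ and $v=1/(V\circ\pi)$ on $\pi^{-1}(\Omega)$. We write $G=1/u$ and $V=1/v$ on $Y$, where (4.6) remains valid by continuity.

Discard the components on which the Jacobian $j$ of $\pi$ vanishes identically; their image is null. After blowing up, $u$, $v$ and $j$ are locally monomials times nonvanishing factors. The number of preimages with $j\ne0$ is bounded, by (O1). The area formula thus shows that, for Borel sets $E\subset\{G>1\}$,

$$c\,\mu(E)\le\int_{\pi^{-1}(E)}e^{-\beta V}|j|\le C\mu(E).\tag{4.7}$$

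Cover $\{u=0\}$ by finitely many small coordinate boxes centred on it. For large $s$ they contain $\{G\ge s-L\}$. In each box choose a coordinate $t$ that divides $u$. Fix the sign of $t$ and nonzero values of the other coordinates, and put $r=-\ln|t|$. On this half-line the density in (4.7) becomes $\psi(r)=e^{-\beta V}|j|\,|t|$. If the box is small enough, the monomial forms give

$$\tfrac12\le\frac{d\ln G}{dr}\le C,\qquad\Big|\frac{d\ln\psi}{dr}\Big|\le CV,$$

uniformly in the other coordinates.

The set $\{|G-s|\le L\}$ therefore meets the half-line in an interval of length at most $CL/s$. If this interval is nonempty, it is followed by an interval of length $s^{-\eta}$ on which $s<G\le2s$. By (4.6), $\psi$ varies by a bounded factor on the union of the two intervals. The mass of the first is thus at most $CLs^{\eta-1}$ times that of the second.

Integrating over the other coordinates, summing over the boxes and using (4.7), we obtain $\mu(|G-s|\le L)\le CLs^{\eta-1}M(s)$. □

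**Proposition 4.8.** *Assume Case A, B or C. Let $f$ be a bounded Borel function, and put*

$$L=\ell+\frac3{2\kappa},\qquad\varepsilon_n=\mu(|G-s_n|\le L)+e^{-\alpha s_n}.$$

*(i) For every $q_0\in\Omega_0$,*

$$A_nf=\mu(f\mid G\le s_n)+O_{\mathbf P}(\varepsilon_n).$$

*(ii) If in addition the data are tame and $G$ is unbounded, then $M(s_n)=\exp(-o(\sqrt{\ln n}))$, and for every $q_0\in\Omega_0$,*

$$A_nf-\mu(f)=-\int_{\{G>s_n\}}(f-\mu(f))\,d\mu+o_{\mathbf P}(M(s_n)).\tag{4.8}$$

*Under the same assumptions, the stationary chain has mean square error*

$$\mathbf E_\mu\big(A_nf-\mu(f)\big)^2=\int_{\{G>s_n\}}(f-\mu(f))^2d\mu+o(M(s_n)).\tag{4.9}$$

*Proof.* Let $|f|\le1$, let $n$ be large, and start the chain from $\mu$. Divide $\Omega$ into three sets:

$$B_n=\{G\le s_n-L,\ \theta\ge e^{-s_n}\},\qquad F_n=\{G>s_n+L\},\qquad R_n=\Omega\setminus(B_n\cup F_n).$$

By Lemma 4.5, $\mu(R_n)\le C\varepsilon_n$. Hence $b_n=\mu(f\mid B_n)$ satisfies

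$$b_n=\mu(f\mid G\le s_n)+O(\varepsilon_n).\tag{4.10}$$

We estimate the contributions of the three sets to $A_nf-b_n$.

*The set $B_n$.* Put $g=(f-b_n)\mathbf 1_{B_n}$, so that $\mu(g)=0$. On $B_n$ we have

$$a\theta\ge\exp\Big(-\kappa\big(s_n-\tfrac3{2\kappa}\big)^2-s_n\Big)\ge\frac{c\,e^{2s_n}}n.$$

For $u\in L^2(\mu)$, subtracting a constant from $u$ does not change $\langle g,u\rangle_\mu$. The Cauchy–Schwarz inequality and (4.5) therefore give

$$\langle g,u\rangle_\mu^2\le C\,\mathcal E(u)\int_{B_n}\frac{g^2}{a\theta}\,d\mu\le Cne^{-2s_n}\mathcal E(u).$$

Let $e_g$ be the spectral measure of $P$ on $[-1,1]$ associated with $g$. The last inequality says that $\int(1-t)^{-1}e_g(dt)\le Cne^{-2s_n}$. Using $\sum_{0\le i,k<n}t^{|i-k|}\le2n/(1-t)$, we obtain

$$\mathbf E_\mu(A_ng)^2\le\frac2n\int\frac{e_g(dt)}{1-t}\le Ce^{-2s_n}.\tag{4.11}$$

*The set $R_n$.* Its contribution is at most $2A_n\mathbf 1_{R_n}$ in absolute value. By stationarity,

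$$\mathbf E_\mu(A_n\mathbf 1_{R_n})^2\le\mathbf E_\mu A_n\mathbf 1_{R_n}\le C\varepsilon_n.\tag{4.12}$$

*The set $F_n$.* By (4.2), $P(x,\Sigma\setminus\{x\})\le Ce^{-3s_n}/n$ on $F_n$. By reversibility, the probability that one of the first $n$ transitions is a move starting or ending in $F_n$ is at most $Ce^{-3s_n}$. Outside this event, the contribution of $F_n$ equals

$$(f(q_0)-b_n)\mathbf 1_{F_n}(q_0).\tag{4.13}$$

Since $\mu(F_n)\to0$, this contribution vanishes with probability tending to one.

Now (4.10)–(4.12) prove (i) for $q_0\sim\mu$, and hence for $q_0\sim\nu\le C\mu$. For $q_0\in\Omega_0$, shift the chain by the time $\zeta$ from the proof of Proposition 4.6. This changes $A_nf$ by at most $2\zeta/n$, and $1/n=o(e^{-\alpha s_n})$. This completes (i).

Under the assumptions of (ii), Lemma 4.7 gives $M(s_n)=e^{-o(s_n)}$ and $\varepsilon_n=o(M(s_n))$. Then (4.8) follows from (i) and the identity

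$$\mu(f\mid G\le s)-\mu(f)=-\frac1{1-M(s)}\int_{\{G>s\}}(f-\mu(f))\,d\mu.$$

Finally, this identity and (4.10)–(4.13) show that, in the $L^2$ norm of the stationary chain,

$$A_nf-\mu(f)=\big(f(q_0)-\mu(f)\big)\mathbf 1_{\{G>s_n\}}(q_0)+O\big(\sqrt{\varepsilon_n}+M(s_n)\big).$$

The remainder is $o(\sqrt{M(s_n)})$, and squaring gives (4.9). □

**Remark 4.9.** The order $M(s_n)$ in (4.8) is always attained. For example, if $f=\mathbf 1_{\{G>s\}}$ with $M(s)<1$, then $(A_nf-\mu(f))/M(s_n)\to M(s)-1$ in probability. Under the assumptions of (ii), no polynomial rate and no Central Limit Theorem can therefore hold for all bounded observables.

## 5 Algorithmic issues and examples

**The role of the solver** Let $N\ge2$ and $\chi=0$, and suppose that the solver never returns a root at distance greater than $\rho'$. Then (3.2) requires $h^2G(x_1)\le2\rho'$. A point is never left if the force exceeds this bound throughout its closed $\rho'$-neighbourhood. Some bound on $h$ is thus necessary in Case A. On an unbounded manifold with $G\to\infty$, such a solver is not ergodic at any step-size.

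**The role of the geometry** In Case B, analytic hypersurfaces cannot be replaced by arbitrary smooth ones. Take a smooth closed plane curve containing a horizontal and a vertical segment. Let $V$ be smooth, with all its critical points in the interior of the horizontal segment. For $N\ge2$ and large $h$, (3.2) forces $x_1$ into that segment. No point of the vertical segment is transversal to $x_1$, so these points are never left.

**Capping the force** The proofs of Lemmas 4.1–4.3, and of Lemma 4.5 in Case A, do not use that the force is a gradient. Replace $\nabla W$ in (3.1) by a bounded $C^1$ tangent field on $\Omega$, and keep $V$ in the Metropolis test. These proofs then give (4.5) with a constant weight, which is a spectral gap. Truncating the drift, as proposed for Langevin algorithms in [12], thus restores a stationary mean square error of order $1/n$ in Case A.

### 5.1 Two examples on the sphere

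Let $\Sigma$ be the unit sphere in $\mathbf R^3$.

**A Lennard-Jones pole** Fix $e\in\Sigma$, and let $V=r^{-12}-r^{-6}$ with $r=|q-e|$. Case A applies to Newton's method for small $h$. Case B applies for all $h$ and $N$ if each of the two roots is chosen with a fixed positive probability.

Near $e$ we have $G\sim12r^{-13}$, so $\ln M(s)\sim-\beta(s/12)^{12/13}$. For continuous $f$ and almost all $q_0$, Proposition 4.8 gives

$$\frac{A_nf-\mu(f)}{M(s_n)}\to\mu(f)-f(e)\ \text{ in probability},\qquad\ln M(s_n)\sim-\beta^{7/13}\Big(\frac{\ln n}{18h^2}\Big)^{6/13}.$$

**A torsion term** Let $\vartheta$ be the polar angle and $\phi$ the azimuth, and take $V=\cos\phi$. Like a torsion potential at a collinear configuration, $V$ is bounded but singular at the poles. Case A applies. We have $G=|\sin\phi|/\sin\vartheta$, and $\cos\vartheta$ is uniformly distributed and independent of $\phi$. Hence $M(s)\sim\mu(\sin^2\phi)/(2s^2)$.

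The observable $f=\cos^2\vartheta$ has mean $1/3$ and equals one at the poles. For almost all $q_0$ we obtain

$$(\ln n)\,\big(A_nf-\tfrac13\big)\to-\frac{\beta h^2}{24}\,\mu(\sin^2\phi)\quad\text{in probability}.$$

These are statements about $n\to\infty$ at fixed $h$. Our estimates become informative only when $s_n\gg L$. For small $h$, this is far beyond practical run lengths.

### 5.2 Related problems

Three questions remain open here. The threshold $h_0$ in Case A depends on $N$, and we do not know whether it can be made uniform in $N$ for singular potentials. We also do not know whether the polynomial $\chi$ in Case C can always be omitted. Finally, as in [1], our conclusions hold for almost all initial values, and we have not excluded exceptional starting points.
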